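# How Much Smoothness Do Maximum Entropy Densities Need? Sharp Limits for Moment-Based Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning bounds of moment-based domain adaptation replace a density $p$ by the maximum entropy density $p_m^*$ with the same first $m$ moments. Their constants are exponential in $\|\log p_m^*\|_\infty$, and their smoothness assumptions serve to control this norm. We determine its worst-case behaviour on $[0,1]$.

If $\log p$ has Hölder smoothness $s$, the worst-case error $\|\log(p/p_m^*)\|_\infty$ has exact order $m^{1/2-s}$ for $s\ge1/2$ and $m^{1-2s}$ for $0<s<1/2$. The first rate also holds on Sobolev classes, where it improves the bound of Barron and Sheu by a factor $\sqrt m$. If only $\|\log p\|_\infty\le B$ is known, the worst-case error is $m^{1+\alpha+o(1)}$, where $\alpha+\frac2\pi\cot\frac{\pi\alpha}2=\coth B$. As a consequence, the Kullback–Leibler inequality behind the learning bounds has a constant independent of $m$ if and only if $s\ge1/2$.

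## 1 Motivation and General Idea

Moment-based domain adaptation transfers a classifier from a source density $p$ to a target density $q$ by aligning finitely many moments. Zellinger [1, Chapter 3], see also [2], justifies this by bounds of the form

$$\|p-q\|_{L^1}\le\sqrt{2C}\,\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_1+\sqrt{8\epsilon}.\tag{1}$$

Here $\boldsymbol\mu_p,\boldsymbol\mu_q$ are the marginal Legendre moments up to order $m$, and $\epsilon$ bounds the entropy gaps between $p,q$ and their maximum entropy densities. Eq. (1) is derived, one coordinate at a time, from

$$d_{\rm KL}(p_m^*,q_m^*)\le C\,\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2^2.\tag{2}$$

This holds for nearby moments with $C=2\exp(1+\|\log p_m^*\|_\infty)$ [1, Section 3.6.4]. The same constant sets the required sample size. Smoothness is used only to control the norm: if $\log p$ has $s\ge2$ square-integrable derivatives, then $\|\log(p/p_m^*)\|_\infty=O(m^{1-s})$.

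We therefore ask: *how far can this rate be improved, and how much of the smoothness can be given up?* The answer is as follows.

| Assumption on $\log p$ | Bound from [1, 3] | Worst case of $\Vert\log(p/p_m^*)\Vert_\infty$ |
|---|---|---|
| Sobolev, $s=1,2,\dots$ | $O(m^{1-s})$ for $s\ge2$ | $\asymp m^{1/2-s}$ |
| Hölder, $s\ge1/2$ | $O(m^{1-s})$ for $s>1$ | $\asymp m^{1/2-s}$ |
| Hölder, $0<s<1/2$ | none | $\asymp m^{1-2s}$ |
| bounded by $B$ | none | $m^{1+\alpha(B)+o(1)}$ |

The change at $s=1/2$ is a nonlinear effect. Moment matching can force the quantity $e^g-1-g$, where $g$ is the error in the log-density, up to $m^{1-2s}$ at an endpoint. This quantity is quadratic for small $g$ but only linear for large negative $g$. Once the error exceeds one, it therefore becomes the square of what linear theory predicts.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the results, Section 5 proves them, and Section 6 discusses their scope.

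## 2 Related Work

Maximum entropy densities converge in $L^1$ under weak conditions [4], with rates under Sobolev assumptions in [3, 7]. Uniform convergence for sufficiently smooth positive densities is proved in [3, 5, 6]. The estimate of Barron and Sheu [3], which [1, 2] use, converts an $L^2$-bound into a uniform one at the cost of a factor $m$. We know of no better uniform rate and no earlier lower bound.

Two neighbouring problems are classical. For the linear Legendre projection the Lebesgue constant has order $\sqrt m$ [8], which gives the rate $m^{1/2-s}$ for every $s>0$. For Burg's entropy on the circle, the reconstruction is the inverse squared modulus of an orthonormal polynomial, and our question becomes Steklov's problem [9]. Denisov and Nazarov [10] give upper and lower power bounds there for weights bounded above and below. For Shannon's entropy neither linearity nor such a formula is available.

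We borrow three general ideas. Testing an equation against a weighted derivative of its solution is the Rellich–Pohozaev method. Proving sharp inequalities for conjugate functions by special sub- or superharmonic functions goes back to Pichorides [11]. Regularized fractional powers of analytic functions drive the examples in [9, 10].

## 3 Problem Formulation

Let $\Pi_m$ denote the real polynomials of degree at most $m$. Unmarked integrals and orthogonality refer to Lebesgue measure on $[0,1]$. The maximum entropy density of a probability density $p$ is $p_m^*=e^f$, where $f$ is the unique polynomial with

$$f\in\Pi_m,\qquad e^f-p\perp\Pi_m,$$

see [1, Section 2.4]. We write $\boldsymbol\phi_m=(\phi_1,\dots,\phi_m)^{\rm T}$ for the orthonormal Legendre polynomials and $\boldsymbol\mu_p=\int\boldsymbol\phi_mp$.

**Definition 1 (Classes of Densities).** For $L,B>0$ we consider the following sets of probability densities on $[0,1]$:

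- $\mathcal C^s_L=\{p:\|\log p\|_{C^s}\le L\}$ for real $s>0$,
- $\mathcal W^s_L=\{p:\|\log p\|_{W_2^s}\le L\}$ for integer $s\ge1$,
- $\mathcal D_B=\{p:\|\log p\|_\infty\le B\}$.

Here $C^s$ requires the derivative of order $\lceil s\rceil-1$ to be Hölder continuous with exponent $s-\lceil s\rceil+1$.

**Problem 1 (Uniform Control of Maximum Entropy Densities).** For each of these classes $\mathcal P$, find the order of

$$\Delta_m(\mathcal P)=\sup_{p\in\mathcal P}\|\log(p/p_m^*)\|_\infty.$$

Decide also whether the least constant $C_m(\mathcal P)$ for which Eq. (2) holds for all $p,q\in\mathcal P$ is bounded in $m$.

Throughout, $m$ is sufficiently large. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the class and on fixed auxiliary parameters, but not on $m$ or $p$.

## 4 Sharp Bounds for Maximum Entropy Densities

### 4.1 Smooth Densities

**Theorem 1.** Let $\mathcal P$ be $\mathcal C_L^s$ or $\mathcal W_L^s$. Then

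$$\Delta_m(\mathcal P)\asymp\begin{cases}m^{1/2-s},&s\ge1/2,\\ m^{1-2s},&0<s\le1/2.\end{cases}$$

For $s<1/2$ the examples are within $O(m^{-s})$ of the uniform density, yet satisfy $p_m^*(0)\le\exp(-cm^{1-2s})$.

### 4.2 Bounded Densities

Letting $s\to0$ in Theorem 1 suggests linear growth for bounded log-densities. The true exponent is larger and depends on the bound.

**Theorem 2.** Let $B>0$, and let $\alpha\in(0,1)$ be the unique solution of

$$\alpha+\frac2\pi\cot\frac{\pi\alpha}2=\coth B.$$

Then $\Delta_m(\mathcal D_B)=m^{1+\alpha+o(1)}$. Moreover, every $p$ in a dense $G_\delta$ subset of $(\mathcal D_B,L^1)$ satisfies

$$\limsup_{m\to\infty}\frac{\log\|\log p_m^*\|_\infty}{\log m}=1+\alpha.$$

One has $\alpha\sim4B/\pi^2$ as $B\to0$, and $\alpha\to1$ as $B\to\infty$.

### 4.3 Consequences for Moment-Based Domain Adaptation

The threshold $s=1/2$ applies to the best possible constant in Eq. (2), however that inequality is proved.

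**Theorem 3.** The constants $C_m(\mathcal W_L^s)$ for $s\ge1$ and $C_m(\mathcal C_L^s)$ for $s\ge1/2$ are bounded in $m$. In contrast,

$$C_m(\mathcal C_L^s)\gtrsim\frac{m^{1-2s}}{\log m}\quad(0<s<1/2),\qquad C_m(\mathcal D_B)\ge m^{1+\alpha-o(1)}.$$

The lower bounds persist if Eq. (2) is required only for arbitrarily close moment vectors.

For marginal moments on $[0,1]^d$, maximum entropy densities factorize and their divergences add [1, Section 3.6.4]. By Pinsker's inequality, Eq. (1) thus holds whenever all marginals lie in $\mathcal C_L^{1/2}$, with $C$ depending only on $L$.

## 5 Proofs

### 5.1 Preliminaries

Put $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, so that $dx=\sqrt{x(1-x)}\,d\theta=\frac12\sin\theta\,d\theta$. Then $\Pi_m$ consists of the even trigonometric polynomials of degree at most $m$. We write $T_k\in\Pi_k$ for $\cos k\theta$, and note that $\sin k\theta\perp\Pi_{k-2}$. For $t>0$,

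$$T_k(-t)\ge\tfrac12\omega^k,\qquad \omega=\omega(t)=(\sqrt{1+t}+\sqrt t)^2.$$

Let $\Psi(u)=e^u-1-u$. Unless stated otherwise, $f=\log p_m^*$ and $h=e^f-p$.

For $Q\in\Pi_{m+1}$, the quotient $(Q(x)-Q(z))/(x-z)$ has degree at most $m$ in $x$. Hence, for $z\notin[0,1]$,

$$Q(z)\int\frac{h(x)}{x-z}\,dx=\int\frac{Q(x)h(x)}{x-z}\,dx.\tag{3}$$

The same holds for any other function orthogonal to $\Pi_m$ in place of $h$.

**Lemma 1.** Suppose that $g\in\Pi_m$ and that $|g|$ attains its maximum $M$ over $[0,1]$ in $[0,1/2]$. Then there is $t$ with $m^{-2}\lesssim t\le1$ such that $|g|\ge M/2$ on a subinterval of $[0,t]$ of length $\gtrsim\sqrt t/m$.

**Proof.** Let the maximum be at the angle $\theta_0$. Bernstein's inequality $|dg/d\theta|\le mM$ gives $|g|\ge M/2$ on $[\theta_0,\theta_0+\frac1{2m}]$. Take the corresponding $x$-interval and let $t$ be its right endpoint. ∎

### 5.2 Lower Bound for Smooth Densities

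Let $n=\lceil s\rceil$ and $p=1+\eta$, where

$$\eta=-c\,(-4)^nm^{-s}\sin^{2n}\theta\,\sin((m+2n+1)\theta).$$

Since $\frac d{dx}=\frac2{\sin\theta}\frac d{d\theta}$, each derivative costs a factor $O(m)$ and at most two powers of $\sin\theta$. Thus $\|\eta^{(j)}\|_\infty\lesssim c\,m^{j-s}$ for $j\le n$. By interpolation, $\log p$ has norm at most $L/2$ in the space considered if $c>0$ is small.

The term of lowest frequency in the sine polynomial $\eta$ is $-c\,m^{-s}\sin((m+1)\theta)$. Therefore

$$\eta\perp\Pi_{m-1},\qquad\int T_m\eta=-\frac{\pi c}8m^{-s}.$$

In particular, $p$ is a density. Both relations also hold for $e^f-1$ in place of $\eta$. So $e^f-1$ changes sign at least $m$ times, and $f$ has all its $m$ zeros in $(0,1)$.

Write $f=\lambda T_m+{}$lower terms. Then $0<\int f(e^f-1)=\lambda\int T_m\eta$ gives $\lambda<0$. The zeros of $T_m$ also lie in $(0,1)$ and $T_m(0)=1$, so $f(0)<0$.

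The polynomial $(1-x)f'+mf$ lies in $\Pi_{m-1}$ and is thus orthogonal to $e^f-1$. Integration by parts turns this into

$$\Psi(f(0))=\int\Psi(f)+m\int f(e^f-1).$$

The last integral is the sum of the two KL-divergences between $e^f$ and $1$. Pinsker's inequality gives

$$\Psi(f(0))\ge m\|e^f-1\|_{L^1}^2\ge m\Big(\int T_m\eta\Big)^2\gtrsim m^{1-2s}.$$

For $u<0$ we have $\Psi(u)\le\min\{|u|,u^2\}$. Hence $-f(0)\gtrsim\max\{m^{1-2s},m^{1/2-s}\}$, while $p(0)=1$. ∎

### 5.3 Upper Bound for Smooth Densities

Put $E=m^{-s}$ and $s'=\min\{s,1/2\}$.

**Step 1 (Approximation).** There is $g_0\in\Pi_m$ with

$$\|\log p-g_0\|_\infty\lesssim\min\{m^{-s'},m^{1/2-s}\},\qquad\sqrt{x(1-x)}\,|g_0'|\lesssim m^{1-s'},\tag{4}$$

such that $\eta=p-e^{g_0}$ satisfies

$$\|\eta\|_\infty\lesssim E\ \ \text{(Hölder case)},\qquad\int\frac{\eta^2}{x(1-x)}\lesssim E^2\ \ \text{(Sobolev case)}.\tag{5}$$

In the Hölder case, take the best uniform approximation and apply Jackson's theorem.

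In the Sobolev case, expand $(\log p)'=\sum_{k\ge0} c_k\phi_k$. The $L^2$ Jackson theorem gives $\sum_{k\ge m}c_k^2\lesssim m^{2-2s}$. Define $g_0$ by $r:=\log p-g_0=\sum_{k\ge m}c_k\int_0^x\phi_k$. By Legendre's equation, these primitives are orthogonal for the weight $1/(x(1-x))$, with squared norms $1/(k(k+1))$. This gives Eq. (5), and also $\|r\|_\infty^2\le2\|r\|_{L^2}\|r'\|_{L^2}\lesssim m^{1-2s}$.

In both cases, the derivative bound in Eq. (4) follows by telescoping the approximants of degrees $\lfloor m/2^j\rfloor$ and applying Bernstein's inequality to each difference.

**Step 2 (Local Energy).** Put $g=f-g_0$, $M=\|g\|_\infty$ and $J=g(e^g-1)$. Then $h=e^{g_0}(e^g-1)-\eta$, and

$$0\le\Psi(g)\le J,\qquad\min\{|g|,g^2\}\lesssim J,\qquad|g|+|e^g-1|\lesssim\sqrt J+J.$$

Fix $K\ge4$. In this subsection implied constants do not depend on $K$, and $m$ is large in terms of $K$. Define

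$$Y=\sup_{(K/m)^2\le t\le1}t^{-1/2}\max\Big\{\int_0^tJ,\ \int_{1-t}^1J\Big\}.$$

Lemma 1, applied after a reflection if necessary, yields

$$\min\{M,M^2\}\lesssim KmY.\tag{6}$$

By Eqs. (4) and (6), it suffices to prove $Y\lesssim E^2$ for one fixed $K$.

Fix $t\in[(K/m)^2,1]$ and put $y=Y/\sqrt t$. Summing over dyadic intervals gives

$$\int\frac J{x+t}\lesssim y,\qquad\int\frac{J\sqrt x}{x+t}\lesssim Y\log m.\tag{7}$$

The measure $d\lambda=t\,dx/(x+t)^2$ has mass at most one. Hence

$$\int|g|\,d\lambda\lesssim\sqrt y+y,\qquad\int|h|\,d\lambda\lesssim\sqrt y+y+E.\tag{8}$$

**Step 3 (An Approximate Identity).** Let $h_0=\sin((m+2)\theta)\perp\Pi_m$. The expansion $dx/(x+t)=2\sum_{k\ge1}\omega^{-k}\sin k\theta\,d\theta$ gives $\int h_0/(x+t)=\pi\omega^{-m-2}$. By Eq. (3) for $h_0$,

$$\pi g(-t)=\omega^{m+2}\int\frac{gh_0}{x+t}.$$

Differentiate in $t$, using $\omega'/\omega=1/\sqrt{t(1+t)}$. For $Q=x(1-x)g'\in\Pi_{m+1}$ we obtain

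$$Q(-t)=(m+2)\sqrt{t(1+t)}\,g(-t)+O\Big(\omega^m\int|g|\,d\lambda\Big).\tag{9}$$

Next we bound $H=\int h/(x+t)$. Let $k=\lfloor t^{-1/2}\rfloor\le m/4$ and

$$u=\Big(\frac{\sin((2k+1)\theta/2)}{(2k+1)\sin(\theta/2)}\Big)^4\in\Pi_{4k}.$$

On $[0,1]$ we have $0\le u\le\min\{1,t^2/x^2\}$, so $u\,dx/t\le4\,d\lambda$. Also $u(-t)\ge1$ and $\omega^{4k}\le e^8$. Moment matching gives $\int|h|u\le2\int pu$. Eq. (3) for the polynomial $uT_{m-4k}$ therefore yields

$$\omega^m|H|\lesssim\frac1t\int|h|u\lesssim\min\Big\{1,\int|h|\,d\lambda\Big\}.$$

Multiply Eq. (9) by $H$ and apply Eq. (3) to $Q$ and to $g$. Estimating the error by Eq. (8), separately for $y\le1$ and $y>1$, we get

$$(m+2)\sqrt{t(1+t)}\int\frac{gh}{x+t}=\int\frac{Qh}{x+t}+O(y+E^2).\tag{10}$$

**Step 4 (The Right-Hand Side).** We have $Qh=x(1-x)e^{g_0}\,\Psi(g)'-Q\eta$. Integrate the first part by parts; there are no boundary terms. Eqs. (4) and (7) give

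$$\Big|\int\frac{Qh}{x+t}\Big|\lesssim y+m^{1-s'}Y\log m+\int|g'\eta|.$$

We claim that $\int|g'\eta|\lesssim m(E\sqrt Y+o(1)Y)$.

In the Hölder case, Bernstein's inequality in $L^1$ gives $\int|g'\eta|\lesssim mE\int_0^\pi|g|\,d\theta$. By Eq. (6), the two end intervals of $x$-length $(K/m)^2$ contribute $\lesssim MK/m\lesssim K^{3/2}\sqrt{Y/m}+K^2Y$ to the last integral. Each remaining dyadic interval, at distance $t'$ from the nearer endpoint, contributes $\lesssim t'^{1/4}\sqrt Y+Y$. The total is $\lesssim\sqrt Y+Y\log m$, and $E\log m\to0$.

In the Sobolev case, Legendre's equation gives $\|\sqrt{x(1-x)}\,g'\|_{L^2}\le(m+1)\|g\|_{L^2}$. So Eq. (5) yields $\int|g'\eta|\lesssim mE\|g\|_{L^2}$. Moreover, $\|g\|_{L^2}^2\lesssim(1+M)\int J\lesssim(1+KmY)Y$. Since $E\sqrt m\to0$, the claim follows.

**Step 5 (Absorption).** Since $\|\eta\|_\infty\to0$, we have $gh=e^{g_0}J-g\eta\ge cJ-C\eta^2$. Also $\sqrt t\int\eta^2/(x+t)\lesssim E^2$ and $y/m\le Y/K$. Eq. (10) and Step 4 now imply

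$$t^{-1/2}\int_0^tJ\le2\sqrt t\int\frac J{x+t}\lesssim E^2+E\sqrt Y+\Big(\frac1K+o(1)\Big)Y.$$

By reflection the same bound holds at the other endpoint, so it holds for $Y$ itself. Choosing $K$ large gives $Y\lesssim E^2$. This completes the proof of Theorem 1. ∎

### 5.4 Upper Bound for Bounded Densities

For $0<a<b$, define $\varphi=\varphi(a,b)\in(0,\pi/2)$ by

$$\varphi+\cot\varphi=\frac\pi2\cdot\frac{b+a}{b-a}.\tag{11}$$

The left-hand side decreases from $\infty$ to $\pi/2$, so $\varphi$ is well defined and continuous. Note that $\varphi(e^{-B},e^B)=\pi\alpha/2$.

**Lemma 2.** There is a continuous superharmonic function $U:\{\operatorname{Im}w<b\}\to[0,\pi]$ with $U(0)=\pi/2+\varphi$ and $U(w)\ge\arg w$ for $a\le\operatorname{Im}w<b$.

**Proof.** Let $\kappa=(b-a)/\pi$, $\lambda=\cot\varphi$ and $v_0=-1-i\lambda$, so that $\arg v_0=-\pi/2-\varphi$. On the lower half-plane put

$$\Lambda(v)=\kappa(v+\log v-v_0-\log v_0),\qquad q(v)=(v+1)^2+\lambda^2.$$

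By Eq. (11), $\operatorname{Im}\Lambda=b+\kappa(\operatorname{Im}v+\arg v)$. Up to an affine map, $\Lambda$ is the classical slit map $u\mapsto u+e^u$ with $u=\log v$. It maps the lower half-plane conformally onto $\{\operatorname{Im}w<b\}\setminus\Gamma$, where the ray $\Gamma=\Lambda(-1)+(-\infty,0]$ lies at height $a$. The intervals $(-1,0)$ and $(-\infty,-1)$ correspond to the upper and lower sides of $\Gamma$.

The quotient $\Lambda/q$ is analytic because $\Lambda(v_0)=0$. Its imaginary part is bounded and is positive on $\mathbb R\setminus\{0\}$, hence positive throughout. Define

$$U(\Lambda(v))=\arg\frac{\Lambda(v)}{q(v)}\in(0,\pi).$$

This function is harmonic off $\Gamma$. It equals $\arg w$ on both sides of $\Gamma$, so it extends continuously. From $\Lambda'/q'=\kappa/(2v)$ we get $U(0)=-\arg v_0=\pi/2+\varphi$.

For $v=-x-iy$ with $x\ge1$ and $y>0$, we have $\operatorname{Im}\Lambda-a=\kappa(\arctan(y/x)-y)<0$. The preimage of the strip $a<\operatorname{Im}w<b$ thus lies in $\operatorname{Re}v>-1$, where $\arg q\in(-\pi,0)$. There $U=\arg w-\arg q\ge\arg w$. By continuity this extends to height $a$.

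It remains to check superharmonicity on $\Gamma$. At the boundary point $\Lambda(-x)$, the upward derivative of $U-\arg w=-\operatorname{Im}\log q$ equals

$$\frac{2x}{\kappa\,q(-x)}=\frac2{\kappa\,(x+(1+\lambda^2)/x-2)}.$$

Two values $x_1<1<x_2$ give the same point of $\Gamma$ exactly when their logarithmic mean is one. Then $x_1x_2<1$, and so $x_1+(1+\lambda^2)/x_1>x_2+(1+\lambda^2)/x_2$. The upward derivative is therefore smaller above $\Gamma$ than below it, which means $\Delta U\le0$ across $\Gamma$. The tip of $\Gamma$ is a removable point. ∎

From now on $a=e^{-B}$ and $b=e^B$. There is a constant $C_0$ such that

$$u(e^u-c)\ge\tfrac a2|u|-C_0\qquad(u\in\mathbb R,\ a\le c\le b).\tag{12}$$

Let $p\in\mathcal D_B$ and fix a small $\varepsilon>0$.

**Step 1 (Two Cauchy Transforms).** With a large constant $C_1=C_1(B,\varepsilon)$, put

$$S(z)=-\frac1\pi\int\frac h{x-z},\qquad N(z)=-f(z)S(z)+C_1(-z)^{-\varepsilon}.$$

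In the upper half-plane $\operatorname{Im}S<b$. The boundary values satisfy $\operatorname{Im}S=p-e^f$ a.e. on $(0,1)$. By Eq. (3),

$$N(z)=\frac1\pi\int_0^\infty\frac{\nu(x)}{x-z}\,dx,\qquad\nu=fh\,\mathbb 1_{[0,1]}+C_1\sin(\pi\varepsilon)\,x^{-\varepsilon}.$$

For large $C_1$, Eq. (12) shows that $\nu>0$ and that $\nu\ge a|f|/2$ on $(0,1)$. Since $\int fh=0$ and $fh\ge-C_0$, we also have $\int|fh|\le2C_0$. Consequently

$$N(-1)\lesssim1,\qquad\int_0^t|f|\lesssim tN(-t)\quad(0<t\le1).\tag{13}$$

Let $\xi(x)=\arg N(x+i0)\in[0,\pi]$, which vanishes for $x<0$. The Herglotz representation of $\log N$ gives

$$-\frac d{dt}\log N(-t)=\frac1\pi\int_0^\infty\frac{\xi(x)}{(x+t)^2}\,dx.\tag{14}$$

**Step 2 (A Pointwise Bound on $\xi$).** Take $U$ from Lemma 2 for the pair $((1-\varepsilon)a,b)$. Let $W$ be the harmonic measure in $\{\operatorname{Im}w<b\}$ of the boundary set $\{|\operatorname{Re}w|>R\}$, with $R$ so large that $W(0)\le\varepsilon$. Put

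$$\tilde U=U+2\pi W+2\pi\varepsilon,\qquad\gamma=\tilde U(0)/\pi.$$

Then $\gamma\to(1+\alpha)/2$ as $\varepsilon\to0$. We claim that $\xi\le\tilde U(S)$ a.e. on $(0,1)$. There $N=-fS+C_1x^{-\varepsilon}e^{i\pi\varepsilon}$, and three cases occur.

- If $e^f\le\varepsilon a$, then $f<0$ and $(1-\varepsilon)a\le\operatorname{Im}S<b$. Hence $\xi\le\max\{\arg S,\pi\varepsilon\}\le\tilde U(S)$.
- If $|S-ib|\ge R$, then $W(S)\ge1/2$, so $\tilde U(S)\ge\pi$.
- Otherwise $\varepsilon a<e^f\le R$, and $|fS|$ is bounded in terms of $B$ and $\varepsilon$. For large $C_1$ this gives $\xi\le2\pi\varepsilon$.

**Step 3 (Averaging).** Let $r=m^{-2+\varepsilon}$. The zeros of $T_m$ lie in $(0,1)$, so $|T_m(z)|\ge T_m(-r)$ for $\operatorname{Re}z\le-r$. For such $z$, Eq. (3) gives $|S(z)|\le2/(\pi r\,T_m(-r))\to0$. Thus $\tilde U(S(z))=\pi\gamma+o(1)$ there, uniformly in $z$ and $p$.

Let $r/\varepsilon\le t\le1$, and let $P$ be the Poisson kernel of the upper half-plane at $z_0=-t+i\varepsilon t$. The function $\tilde U\circ S$ is bounded and superharmonic, so

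$$\int_{\mathbb R}P\,\tilde U(S)\le\tilde U(S(z_0))=\pi\gamma+o(1).$$

Subtracting the contribution of $x<-r$ and using Step 2, we obtain

$$\int_0^1P\xi\le\pi\gamma\int_{-r}^\infty P+o(1)\le\frac{\gamma\varepsilon}{1-\varepsilon}+o(1).$$

For $x\ge0$ we have $P(x)\ge\varepsilon t/(\pi(1+\varepsilon^2)(x+t)^2)$. Hence the right-hand side of Eq. (14) is at most $1+\gamma'/t$, where $\gamma'=\gamma(1+\varepsilon^2)/(1-\varepsilon)+\varepsilon$.

Integration gives $N(-t)\lesssim t^{-\gamma'}$ on $[r/\varepsilon,1]$. Since $tN(-t)$ is increasing, $N(-t)\lesssim m^\varepsilon t^{-\gamma'}$ whenever $m^{-2}\lesssim t\le1$.

By reflection we may assume that $|f|$ is maximal in $[0,1/2]$. Lemma 1, Eq. (13) and $\gamma'>1/2$ then give

$$\|f\|_\infty\lesssim m^{1+\varepsilon}t^{1/2-\gamma'}\lesssim m^{2\gamma'+\varepsilon}.$$

Letting $\varepsilon\to0$ proves the upper bound in Theorem 2. ∎

### 5.5 Lower Bound for Bounded Densities

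We construct a density together with its reconstruction for a slightly enlarged reference measure. A monotonicity argument then removes the extra mass.

Fix $0<\beta<\alpha$ and $0<\varepsilon<1$. Put $\varphi=\pi\alpha/2$, $\psi=\pi\beta/2$ and $\delta=m^{-1+\varepsilon}$. Functions of $x$ are regarded as even functions of $\theta$ on the circle $z=e^{i\theta}$.

**Step 1 (Two Periodic Profiles).** Let $w$ be the bounded harmonic function in the unit disc whose boundary value at $e^{it}$ is $b$ if $\cos t>\sin\varphi$ and $a$ otherwise. By Eq. (11), its mean is $\bar w=\frac{b-a}\pi\cot\varphi$. Its first Fourier coefficient is $\frac{b-a}\pi\cos\varphi$. So, for $|u|<1$,

$$w(ue^{it})=\bar w\big(1+2\sin\varphi\,\operatorname{Re}(ue^{it})\big)+\text{higher harmonics in }t.$$

The second profile uses the modified Bessel functions $I_0,I_1$ and $\Phi=I_1/I_0\in(0,1)$:

$$k_R(t)=\frac{e^{R\cos t}}{I_0(R)}=1+2\Phi(R)\cos t+\text{higher harmonics}.$$

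We have $k_R(t)\asymp(1+\sqrt R)e^{-R(1-\cos t)}$. Hence every moment of $R(1-\cos t)$ under $k_R$ is bounded uniformly in $R$. It follows that

$$(R\partial_R)^j\log I_0(R)=R+O(1)\qquad(j\ge1).$$

For $R\le1$ these derivatives are $O(R^2)$, by the power series of $I_0$. Also $R\Phi(R)=R\partial_R\log I_0\asymp\min\{R,R^2\}$, and $\Phi$ is increasing. Therefore $\log(R\Phi(R))$, as a function of $\log R$, has derivative at least one and bounded derivatives of every positive order. Its inverse function then has bounded derivatives as well.

**Step 2 (Amplitude and Phase).** Fix a smooth probability density $\bar p$ with $a<\bar p<b$ that equals $\bar w$ near both endpoints, and a small $\tau>0$. Put

$$Z=\tfrac12(e^\delta-e^{-\delta}z^2),\qquad\sigma=|Z|=\sqrt{\sin^2\theta+\sinh^2\delta}.$$

Note that $\operatorname{Re}Z>0$ on the closed disc. Define $R(\theta)>0$ by

$$R\,\Phi(R)=\tau\sigma^{-1-\beta}.\tag{15}$$

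Let $\chi$ be the conjugate function of $\log R$. It is odd, and both $\zeta=Re^{i\chi}$ and $1/\zeta$ extend analytically to the disc. Set

$$t_m(\theta)=m\theta-\chi(\theta),\qquad F=\log\big(\bar p\,k_R(t_m)\big)=\log\bar p-\log I_0(R)+\operatorname{Re}(z^m\bar\zeta).$$

By Step 1, $R\lesssim m^2$ and $|\partial_\theta^j\log R|\lesssim\delta^{-j}$ for $j\ge1$. Splitting the conjugation integral at distance $\delta$ gives $|\partial_\theta^j\chi|\lesssim\delta^{-j}\log m$. So the $j$-th derivatives of $\zeta$ and of $\log\bar p-\log I_0(R)$ are $O(m^2(\delta^{-1}\log m)^j)$.

Truncate both Fourier series at order $m$. Since $\zeta$ has no negative frequencies, we obtain $F_m\in\Pi_m$. Taking $j$ large shows $\|F_m-F\|_\infty\lesssim m^{-2}$. As $e^F\lesssim m$, it follows that $\|e^{F_m}-e^F\|_\infty\to0$.

**Step 3 (The Density).** Define

$$e^{i\vartheta}=z^2Z^{-\beta}\sigma^\beta,\qquad u=\frac{\Phi(R)}{\sin\varphi}\Big(1-\frac{\bar w}{\bar p}\cos\psi\,e^{i\vartheta}\Big),\qquad p_1=\frac{\bar p}{\bar w}\,w(ue^{it_m}).$$

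We have $|\arg Z^{-\beta}|\le\psi$, and $|1-\cos\psi\,e^{iv}|\le\sin\psi$ for $|v|\le\psi$. Where $\bar p=\bar w$, this gives

$$|u|\le\frac{\sin\psi+2|\sin\theta|}{\sin\varphi}.$$

So $|u|\le u_0<1$ on fixed neighbourhoods of the endpoints. On compact subsets of $(0,1)$, $u\to0$ as $\tau\to0$, uniformly in $m$. Hence, for all small $\tau$, the function $p_1$ is well defined, even, and takes values in a fixed compact subinterval of $(a,b)$. Moreover, $\sup_m\|p_1-\bar p\|_{L^1}\to0$ as $\tau\to0$.

With $t$ as a free variable, let

$$D(\theta,t)=\bar p\,k_R(t)-\frac{\bar p}{\bar w}\,w(ue^{it})-2\bar w\cos\psi\,\Phi(R)\cos(t+\vartheta).$$

By the choice of $u$, the harmonics $0$ and $\pm1$ of $D(\theta,\cdot)$ vanish. Put $D_m(\theta)=D(\theta,t_m(\theta))$. Eq. (15) gives

$$\sigma(e^F-p_1-D_m)=2\bar w\tau\cos\psi\,\operatorname{Re}\big(z^{m+2}Z^{-\beta}/\zeta\big),\tag{16}$$

which has no frequencies in $[-m,m]$.

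**Step 4 (Correction).** Choose a real even Schwartz function $V$ whose Fourier transform is one on $[-1,1]$ and zero outside $(-2,2)$. Put

$$r_m(\theta)=\frac1{\sigma(\theta)}\int_{\mathbb R}V(v)\,(\sigma D_m)(\theta+v/m)\,dv.$$

Then $\sigma(D_m-r_m)$ has no frequencies in $[-m,m]$. We claim that $\|r_m\|_\infty\to0$.

The range $|v|>m^{\varepsilon/2}$ is negligible, because $D_m$ and $1/\sigma$ are $O(m)$. On the remaining range, $\log\sigma$, $\log R$, $\bar p$, $u$ and $e^{i\vartheta}$ change by $o(1)$ between $\theta$ and $\theta'=\theta+v/m$. With $R=R(\theta)$, Step 1 gives $k_{R'}+|R'\partial_{R'}k_{R'}|\lesssim k_{R/2}$ for $R'/R\in[0.9,1.1]$. Therefore

$$\frac{\sigma(\theta')}{\sigma(\theta)}D(\theta',t)=D(\theta,t)+o(1)\big(1+k_{R/2}(t)\big),\qquad|D(\theta,t)|\lesssim1+k_{R/2}(t).$$

Substitute $v'=t_m(\theta')-t_m(\theta)$, for which $v'=v+o(1)$ and $dv'/dv=1+o(1)$. The function $k_{R/2}$ has mean one over each period, and $V$ and $V'$ decay rapidly. So, uniformly in $\theta$,

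$$r_m(\theta)=\int_{\mathbb R}V(v')\,D(\theta,t_m(\theta)+v')\,dv'+o(1).$$

The integral vanishes, since $D(\theta,\cdot)$ has only harmonics of order at least two. This proves the claim.

Let $p_2=p_1+r_m+e^{F_m}-e^F$, so that $\|p_2-p_1\|_\infty\to0$. By Eq. (16),

$$\int_0^\pi g\,(e^{F_m}-p_2)\,\sigma\,d\theta=0\qquad(g\in\Pi_m).\tag{17}$$

For small $\tau$ and large $m$, both $p_2$ and $p=p_2/\int p_2$ take values in a compact subinterval of $(a,b)$. In particular $p\in\mathcal D_B$.

**Step 5 (Removing the Extra Mass).** Let $\tilde f=\log p_m^*+\log\int p_2$, so that $e^{\tilde f}-p_2\perp\Pi_m$. On $(0,\pi)$ put

$$d\varrho=(\sigma-\sin\theta)\,d\theta\asymp\delta^2\sigma^{-1}d\theta.$$

With $g=F_m-\tilde f$, monotonicity of the exponential and Eq. (17) give

$$0\le\int_0^\pi g\,(e^{F_m}-e^{\tilde f})\sin\theta\,d\theta=\int_0^\pi g\,(e^{F_m}-p_2)\sin\theta\,d\theta=-\int g\,(e^{F_m}-p_2)\,d\varrho.$$

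Together with Eq. (12), this yields

$$\int\big(\tfrac a2|F_m|-C_0\big)\,d\varrho\le\|\tilde f\|_\infty\int(e^{F_m}+p_2)\,d\varrho.$$

Over one period of $t_m$, the functions $\sigma$ and $R$ change by a factor $1+o(1)$. Hence $\int(1+e^{F_m}+p_2)\,d\varrho\lesssim\delta^2\log m$.

On $(0,\delta)$ we have $R\gtrsim\delta^{-1-\beta}$. The subset where $\cos t_m\le-1/2$ has length $\gtrsim\delta$, and there $F\le B-R/2$. Thus $\int|F_m|\,d\varrho\gtrsim\delta^{1-\beta}$, and

$$\|\log p_m^*\|_\infty\gtrsim\frac{\delta^{-1-\beta}}{\log m}=\frac{m^{(1-\varepsilon)(1+\beta)}}{\log m}.$$

Letting $\varepsilon\to0$ and $\beta\to\alpha$ proves the lower bound.

**Step 6 (Generic Densities).** The class $\mathcal D_B$ is closed in $L^1$, and $p\mapsto\|\log p_m^*\|_\infty$ is continuous on it. The admissible densities $\bar p$ are dense in $\mathcal D_B$, and the constructed $p$ can be made arbitrarily close to $\bar p$. So for each $j$ the set

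$$\{p\in\mathcal D_B:\ \|\log p_m^*\|_\infty>m^{1+\alpha-1/j}\text{ for some }m>j\}$$

is open and dense. Baire's theorem completes the proof of Theorem 2. ∎

### 5.6 The Constant in the Kullback–Leibler Inequality

**Upper bound.** For $s\ge1/2$, Theorem 1 gives $p_m^*,q_m^*\ge c>0$. Let $G=\log(p_m^*/q_m^*)$ and $I=\int G(p_m^*-q_m^*)$. Then

$$c\|G\|_{L^2}^2\le I\le\|G\|_{L^2}\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2.$$

Hence $d_{\rm KL}(p_m^*,q_m^*)\le I\le c^{-1}\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2^2$.

**Lower bound.** Let $p$ be the example of Section 5.2 with $s<1/2$, or that of Section 5.5, and let $A=\|f\|_\infty$. We show that $C_m\gtrsim A/\log m$ by finding a polynomial with unusually small variance under $p_m^*$.

Theorem 2 gives $A\lesssim m^2$, so $\|f'\|_\infty\lesssim m^4$ by Markov's inequality. Since $\int e^f=1$, the maximum $f_+$ of $f$ satisfies $0\le f_+\lesssim\log m$. Thus $\min f=-A$. By Bernstein's inequality there is a point $y$, with angle $\theta_y\in[\frac1{2m},\pi-\frac1{2m}]$, where $f(y)\le-A/2$. Put

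$$\ell=\frac{\sin\theta_y}m,\qquad d=1+m|\theta-\theta_y|,\qquad v=1+\frac{x(1-x)}{y(1-y)}.$$

Then $v\lesssim d^2$ and $dx\lesssim m\ell\,d\cdot d\theta$.

By the Markov–Lukács theorem [12, Theorem 1.21.1], $f_+-f=P_1^2+x(1-x)P_2^2$ with $\deg P_1\le\lceil m/2\rceil$ and $\deg P_2\le\lceil m/2\rceil-1$. One of the polynomials $P_1$ and $x(1-x)P_2/\sqrt{y(1-y)}$, call it $P$, satisfies

$$P(y)^2\ge A/4,\qquad P^2\le(f_+-f)\,v.$$

The sum of two normalized Jackson kernels centred at $\pm\theta_y$ gives a polynomial $k$ of degree at most $m/4$ with $k(y)\ge1$ and $0\le k\lesssim d^{-4}$. Let $g=Pk\in\Pi_m$. Since $-fe^f\le1$ and $k^2v\in\Pi_m$, moment matching gives

$$\int g^2e^f\le\int k^2v\,(f_+e^f+1)=\int k^2v\,(f_+p+1)\lesssim\ell\log m.$$

On the other hand, the bound $\phi_j(y)^2\lesssim1/\sin\theta_y$ [12, Theorem 7.3.3] and the Cauchy–Schwarz inequality give $\int g^2\gtrsim\ell\,g(y)^2\gtrsim A\ell$. Also $\int|g|\lesssim\sqrt A\,\ell$. As $\ell\le1/m$, the variance of $g$ under the uniform density is $\gtrsim A\ell$.

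Hence the covariance matrix $\Sigma$ of $\boldsymbol\phi_m$ under $p_m^*$ has an eigenvalue $\lambda\lesssim(\log m)/A$. Let $\mathbf e$ be a corresponding unit eigenvector. Our examples lie strictly inside their classes, so $q=p+t\langle\mathbf e,\boldsymbol\phi_m\rangle$ belongs to the same class for small $t$. It satisfies $\boldsymbol\mu_q-\boldsymbol\mu_p=t\mathbf e$. In moment coordinates, the Fisher information of the exponential family at $p_m^*$ is $\Sigma^{-1}$. Therefore

$$\lim_{t\to0}\frac{d_{\rm KL}(p_m^*,q_m^*)}{\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2^2}=\frac1{2\lambda}\gtrsim\frac A{\log m}.$$

This proves Theorem 3. ∎

## 6 Discussion

The uniform estimate underlying the learning bounds in [1, 2] can be improved by exactly a factor $\sqrt m$. Its requirement of two derivatives can be lowered to Hölder smoothness $1/2$, and no further on the Hölder scale. Below that threshold, adding moments can create ever deeper holes in the maximum entropy density, even when the true density is almost uniform. The best constant in Eq. (2) then grows at least polynomially in $m$.

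Our lower bounds concern the log-density and Eq. (2). They do not exclude $L^1$-bounds such as Eq. (1) for rougher densities, but a proof with constants independent of $m$ cannot pass through Eq. (2). We have not determined the factor $m^{o(1)}$ in Theorem 2, nor the exact order of $C_m$ below the threshold.
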